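# Congested Bandits without Mixing: Optimal Regret for Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing platform has to learn while its own recommendations change the network, and while demand follows rush hours, weather and one-off events. Awasthi, Bhatia, Gollapudi and Kollias asked whether such non-episodic contextual problems can be learned without depending on a mixing time. We show that they can, at the minimax rate, with no stationarity assumption on the contexts. For any class of $N$ contextual MDPs with $S$ states, $A$ actions and value span $H$, our algorithm has regret $\tilde O(H\sqrt{SAT\log N})$ along a single trajectory. The factor $SA$ can be replaced by a dimension $d$ that measures the class at one context only. For congested bandits with window $\Delta$, whose rewards may depend arbitrarily on the context and on the actions in the window, the algorithm comes within $\tilde O(\sqrt{d\Delta T\log N})$ of any given planner that knows the rewards, on every context sequence. Both rates are optimal up to logarithmic factors in $T$.

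## 1 Introduction

In a contextual bandit, a decision affects only its own round. Route recommendation is different, because sending one driver along a road slows the drivers who follow. Awasthi et al. (2022) captured this with *congested bandits*, in which the reward of an arm depends on its use during the last $\Delta$ rounds. Their contextual guarantees need linear rewards, a known congestion function and well-conditioned features. Unless the contexts are announced in advance, they must also be i.i.d., and the bound then grows with the worst mixing time of any policy.

Their paper asks three questions. What happens when congestion depends arbitrarily on the history? Can the rewards be nonlinear? Can non-episodic contextual Markov decision processes (MDPs) be learned without dependence on a mixing time?

With arbitrary contexts, two requirements conflict. Accuracy on past contexts says little about the next one, so algorithms for general function classes randomize afresh in every round. With a state, however, every change of plan has a cost, and $\sqrt T$ regret leaves room for only about $\sqrt T$ changes. For adversarial rewards this conflict forces regret of order $T^{2/3}$, up to logarithms, even when $\Delta=1$ (Dekel et al., 2014). We show that it can be overcome when the true model lies in a known class.

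**Our contributions.** We give one algorithm, RELAY, that answers all three questions.

- For non-episodic contextual MDPs with unknown rewards and transitions, its regret is $\tilde O(H\sqrt{dT\log N})$ (Theorems 1 and 2). Here $H$ bounds the effect of the current state on future reward, and $d\le SA$ is the star number of the class at a single context. Neither the states nor the contexts need to mix, and there are no resets.
- For congested bandits, not knowing the rewards costs $\tilde O(\sqrt{d\Delta T\log N})$ on every context sequence (Theorem 3). This covers known, stochastic and adversarial contexts, nonlinear rewards, unknown congestion functions and routing on graphs.
- Both bounds are tight in all their parameters, up to factors of $\log T$ (Theorem 4).

The main new ingredient is a rule for switching between hypotheses. It preserves the posterior exactly and switches rarely, but it gives many short trials to hypotheses that make unusual predictions. Our results are statistical: the running time is polynomial in $N$ and in the number of states.

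**Related work.** Malik et al. (2022) study general count-dependent rewards without contexts. Arora et al. (2012) obtain $T^{2/3}$ policy regret against bounded-memory adversaries. Abbasi-Yadkori et al. (2013) allow adversarially changing transitions, but assume that these are revealed and that all policies mix uniformly.

Most work on contextual MDPs (Hallak et al., 2015) is episodic, with one context per episode. Foster et al. (2021a) and Levy et al. (2023) allow adversarial contexts. For i.i.d. contexts, Levy et al. (2026) give an oracle-efficient algorithm and a lower bound that match in the cost of unknown transitions. Theorem 1 attains the same order for that cost without episodes or independence. Cutting a trajectory into artificial episodes of length $w$ does not give our result. The cuts cost $HT/w$, and the episodic bounds grow at least like $\sqrt{wT}$, which yields $T^{2/3}$ at best.

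Outside the episodic setting, Pla et al. (2026) prove PAC bounds for discounted MDPs with i.i.d. contexts. He et al. (2024) prove average-reward regret bounds using an extension of the eluder dimension (Russo and Van Roy, 2013). The eluder dimension ranges over all contexts together and can grow with $T$ while our $d$ stays constant. To our knowledge, no earlier result gives $\sqrt{T\log N}$ regret for general classes and arbitrary contexts without resets or mixing.

We borrow several tools. Optimistically weighted posteriors and their analysis by decoupling come from Feel-Good Thompson sampling (Zhang, 2022; Agarwal and Zhang, 2022). Step 4 of our algorithm is the shrinking dartboard of Geulen et al. (2010). The star number follows Foster et al. (2021b), and the span condition follows Bartlett and Tewari (2009).

## 2 Non-episodic contextual MDPs

Throughout, $T\ge2$, $L=\lceil\log_2T\rceil$, and $c$ denotes an absolute constant that may change between occurrences.

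**Protocol.** There are $S$ states, $A$ actions and a start state $s_1$. The contexts $x_1,\dots,x_T$ have an arbitrary joint law. They are drawn before the game, independently of all other randomness, so a fixed adversarial sequence is a special case. In round $t$ the learner sees $x_t$, plays $a_t$, and observes
$$\tilde r_t=r^*(x_t,s_t,a_t)+\epsilon_t,\qquad s_{t+1}\sim P^*(\cdot\mid x_t,s_t,a_t).$$
Mean rewards lie in $[0,1]$, and the $\epsilon_t\sim\mathcal N(0,1)$ are independent of everything else. A context may contain the time or a forecast of later contexts.

**Policy regret.** The learner is given a set $\Theta$ of at most $N$ *hypotheses*, where $N\ge2$. A hypothesis $\theta$ consists of a model $(r^\theta,P^\theta)$ and a policy. The policy plays $\pi^\theta_t(s)$ in state $s$, and this choice may depend on $x_{1:t}$.

Let $V_t^\theta(s)$ be the expected reward of this policy in its own model over rounds $t,\dots,T$, given $s_t=s$ and $x_{1:t-1}$. We assume that some hypothesis has the true model. For any such hypothesis $\theta^*$, define
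$$\mathfrak R_T=V_1^{\theta^*}(s_1)-\mathbb E\sum_{t=1}^T\tilde r_t .$$
The comparator is thus evaluated along its own state trajectory.

**Assumption 1 (Bounded span).** For a known $H\in[1,T]$, we have $|V_t^\theta(s)-V_t^\theta(s')|\le H$ almost surely, for all $\theta,t,s,s'$.

This limits how much a bad state can cost. It does not require any chain to converge. In a stationary MDP, for example, the optimal value functions have span at most twice that of the optimal bias.

**Complexity of a single round.** For a state-action pair $z$, define the discrepancy
$$e_x(\theta,\vartheta;z)=\max\big\{|r^\theta(x,z)-r^\vartheta(x,z)|,\ \mathrm{TV}\big(P^\theta(\cdot|x,z),P^\vartheta(\cdot|x,z)\big)\big\}\in[0,1].$$
It satisfies the triangle inequality. We write $e_t(\theta,\vartheta)$ for its value at $x_t$ and $(s_t,a_t)$.

**Definition 1 (Star number).** Pairs $(\theta_1,z_1),\dots,(\theta_k,z_k)$ form a *star* at context $x$ if there is an $\varepsilon>0$ such that, for every $i$,
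$$e_x(\theta_i,\theta^*;z_i)\ge\varepsilon\qquad\text{and}\qquad\sum_{j\ne i}e_x(\theta_i,\theta^*;z_j)^2<\varepsilon^2 .$$
We let $d\ge1$ be a known integer that bounds the size of every star at every context.

**Proposition 1.** *One can always take $d=SA$. One can take $d=2m$ if there are scalar functions $\phi_l$ and vector-valued functions $W_l^\theta$ such that*
$$(r^\theta-r^*,\,P^\theta-P^*)(x,z)=\sum_{l=1}^m\phi_l(x,z)\,W_l^\theta(x)\qquad\text{for all }\theta,x,z.$$

The functions $W_l^\theta$ are unrestricted. Dependence on the context is paid for only through $\log N$.

### 2.1 RELAY: posterior sampling with exchanges

RELAY follows one hypothesis $\theta_t$ at a time. It works in epochs of $w$ rounds, the last possibly shorter, and uses its observations of rewards and transitions to reweight hypotheses only between epochs. Within an epoch it relies on two quantities computed from the contexts.

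**Promises.** Let $\nu_t^\theta$ be the law of $s_t$ when $\pi^\theta$ is run from $s_1$ in its own model on the realized contexts. The *promise* of $\theta$ is
$$g_t(\theta)=\sum_s\nu_t^\theta(s)\,r^\theta\big(x_t,s,\pi_t^\theta(s)\big).$$
Hence $\mathbb E\sum_tg_t(\theta)=V_1^\theta(s_1)$.

**Forecast errors.** Let $p$ be the weights at the start of the epoch. Let $\mathbb P^\vartheta$ be the law of the epoch when Algorithm 1 runs in the model of $\vartheta$, given the contexts and the history before the epoch. The *forecast error* of $\theta$ is
$$\alpha_t(\theta)=\sum_\vartheta p(\vartheta)\,\mathbb E^\vartheta\big[e_t(\theta,\vartheta)\mid\theta_t=\theta\big].\tag{1}$$
Hypotheses of weight zero are dropped. The definition is not circular, since the law of $(\theta_t,s_t)$ involves $\alpha_i$ only for $i<t$. A forward recursion over triples $(\vartheta,\theta,s)$ computes $\alpha_t$ once $x_t$ is seen.

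> **Algorithm 1: RELAY**
>
> **Input:** $\Theta$, epoch length $w$, rate $\eta$, tolerance $\sigma\ge1$. Initialize $p$ to be uniform.
>
> **For each epoch,** with first round $t_0$, set $p_{t_0}=p$ and draw $\theta_{t_0}\sim p$. In each round $t$ of the epoch:
>
> 1. Observe $x_t$ and play $\pi_t^{\theta_t}(s_t)$.
> 2. Compute $g_t$, $\alpha_t$ and $\bar\alpha_t=\sum_\theta p_t(\theta)\alpha_t(\theta)$. Set $p_{t+1}\propto p_t\exp(\eta g_t)$.
> 3. **Exchange.** Do exactly one of the following.
>    - *Release:* with probability $\alpha_t(\theta_t)/(2\sigma)$, draw $\theta'\sim p_t$.
>    - *Summon:* with probability $\bar\alpha_t/(2\sigma)$, draw $\theta'\sim p_t\alpha_t/\bar\alpha_t$.
>    - Otherwise set $\theta'=\theta_t$.
> 4. With probability $\exp(-\eta(1-g_t(\theta')))$, set $\theta_{t+1}=\theta'$. Otherwise draw $\theta_{t+1}\sim p_{t+1}$.
>
> **At the end of the epoch,** let $p^+$ be the last distribution computed in step 2. Set $p(\theta)\propto p^+(\theta)\,\mathcal L(\theta)^{1/4}$, where $\mathcal L(\theta)$ is the likelihood of the epoch's rewards and transitions under $\theta$.

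**Algorithm details.** An informal example explains step 3. Let $w\approx\sqrt T$. Suppose that in each epoch a fresh fraction $\rho=T^{-1/4}$ of the hypotheses claims that a risky arm is excellent. A single posterior sample tests the claim with probability $\rho$, and a failed test removes weight $\rho$. Over all $\sqrt T$ epochs this removes only constant weight. The learner therefore keeps missing the epochs in which the claim is true, and loses about $\rho T=T^{3/4}$.

Summoning tests such claims far more often, and releasing ends each test quickly. The two flows cancel exactly, so $\theta_t$ still has law $p_t$.

### 2.2 Regret analysis for RELAY

Let $\kappa=1$ if all hypotheses have the same transition kernel, and $\kappa=1+H$ otherwise. For a large enough absolute constant $c_0\ge3$, set
$$\sigma=\frac{1+H}{\kappa},\qquad w=\min\Big\{T,\Big\lceil\sqrt{\tfrac{HT}{\kappa dL^2\log N}}\Big\rceil\Big\},\qquad\eta=\frac1{c_0\,\kappa dL^2w}.\tag{2}$$

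**Theorem 1 (Regret bound for RELAY).** *Under Assumption 1, for every law of the contexts,*
$$\mathfrak R_T\le c\,\log T\,\sqrt{\kappa H\,d\,T\log N}.$$
*The regret is therefore $\tilde O(H\sqrt{dT\log N})$ in general, and $\tilde O(\sqrt{HdT\log N})$ when the transitions are known.*

The bound involves no mixing time, eigenvalue or reachability parameter, and the state space enters only through $d$. Appendix A contains the proof, which has three parts.

**Promises are nearly kept.** By Assumption 1, the learner collects the promise of the hypothesis it follows. It loses at most $2H$ per switch and $\kappa$ times that hypothesis's prediction error.

**Errors produce information.** Let $U$ be the total forecast error in an epoch, and let $\delta$ be the expected weight removed by the likelihood update. Releases keep the errors from being concentrated on a few unlikely runs. Together with a clipped decoupling inequality, this gives $U\lesssim\sigma+dL^2w\delta$. The same bound holds for the actual errors.

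**Information pays for errors.** Removing weight $\delta$ improves the exponential-weights bound by about $\delta/\eta$, which cancels the term $\kappa dL^2w\delta$. What remains is $HT/w+(\log N)/\eta$.

### 2.3 Competing with the optimal policy

The optimal policy depends on the law of the contexts, which may also be unknown. Call a model together with a context law an *environment*. The law is specified by the conditional distributions of $x_t$ given $x_{1:t-1}$.

**Theorem 2 (Unknown environment).** *Suppose the true environment lies in a known set of at most $N$ environments whose models have star number at most $d$. Suppose its optimal value function has span at most $H$ at every time and context history. Then a variant of RELAY has expected regret at most*
$$c\,H\log T\,\sqrt{d\,T\log N}$$
*against the optimal history-dependent policy.*

With $d=SA$, this answers the question about mixing times.

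## 3 Contextual bandits with congestion

There are $K$ arms, and the state is the history $h_t\in[K]^\Delta$ of the last $\Delta\ge1$ actions. The mean reward is $f^*(x_t,h_t,a_t)\in[0,1]$, where $f^*$ lies in a finite class $\mathcal F$ with star number at most $d$.

A *planner* is any rule that is told $f\in\mathcal F$ and chooses an action $a_t^f$ from $x_{1:t}$. We write $h_t^f$ for the histories it generates.

**Theorem 3 (Regret bound; arbitrary contexts).** *Let $\Pi$ be a set of planners with $|\mathcal F||\Pi|\le N$. On every fixed context sequence, RELAY satisfies*
$$\max_{\text{planners in }\Pi}\ \sum_{t=1}^Tf^*\big(x_t,h_t^{f^*},a_t^{f^*}\big)-\mathbb E\sum_{t=1}^T\tilde r_t\ \le\ c\log T\sqrt{d\,\Delta\,T\log N}.$$

*Proof.* Take one hypothesis for each function and planner. Its policy plays $a_t^f$ whatever the current history is. Two runs of this policy from different histories coincide after $\Delta$ rounds, so Assumption 1 holds with $H=\min\{\Delta,T\}$. Apply Theorem 1 with $\kappa=1$ and the point mass on the given sequence. ∎

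**Known contexts.** Include the whole sequence in $x_1$ and let the planner optimize over it. The benchmark is then the best of all $K^T$ action sequences.

**Stochastic contexts.** For any known context law, take the optimal policy for $f$ as the planner and average over the contexts. The law need not be i.i.d., Markov or stationary.

**Adversarial contexts.** Let $\Pi$ be a finite class of policies $\pi(h,x)$. Theorem 3 then gives $\sqrt T$ policy regret against the best of them in hindsight.

**Complexity of the congestion function.** Proposition 1 gives the following values of $d$. In each row the unknown function may depend on $x$ in any way.

| Mean reward | $d$ |
|---|---|
| Unknown $\mu(x,a)$ times a known function of $(h,a)$ | $2K$ |
| Unknown function of $x$, $a$ and the number of plays of $a$ in $h$ | $2K(\Delta+1)$ |
| Unknown $x$-dependent linear combination of $m$ features of $(x,h,a)$ | $2m$ |
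| Routing on $E$ edges: a sum along the path of unknown functions of $x$, the edge and its recent use, with only the sum observed | $2E(\Delta+1)$ |

**Linear rewards.** Awasthi et al. (2022) take rewards $\langle\omega,\phi(x,a)\rangle$ times a known congestion factor in $(0,1]$, with $\omega$ and $\phi$ in the unit ball of $\mathbb R^n$. Discretizing $\omega$ gives regret $O(\sqrt{n\min\{n,K\}\Delta T}\log^{3/2}T)$ against the optimal policy, for any known context law (Appendix A.3). Their bound can be smaller on well-conditioned, rapidly mixing instances. Ours does not involve the mixing time, the smallest eigenvalue or the smallest congestion factor.

## 4 Lower bounds

Both rates are necessary, even when the contexts are known in advance.

**Theorem 4.** *There is an absolute constant $c$ such that the following hold whenever $N\ge2T$, with contexts $x_t=t$ and the optimal policy as comparator.*

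*(a) Let $d,\Delta\ge1$ and $T\ge c\,d\Delta\log N$. There is a class of at most $N$ congested bandits with window $\Delta$ and star number at most $d$, on which every learner has worst-case expected regret at least*
$$c^{-1}\sqrt{d\Delta T\log N/\log T}.$$

*(b) Let $S\ge3$, $A\ge2$, $H\ge3\log_2S$ and $T\ge c\,SAH^2\log N$. There is a class of at most $N$ contextual MDPs with $S$ states, $A$ actions and span at most $H$, on which every learner has worst-case expected regret at least*
$$c^{-1}H\sqrt{SAT\log N/\log T}.$$

Appendix B contains the proof. Part (b) parallels the episodic lower bound of Levy et al. (2026), and we include a short direct argument. The rewards in part (a) depend on the history only through counts, but they are not decreasing in the count.

## 5 Discussion

Under realizability and bounded span, learning along one trajectory costs $\sqrt T$ regret however the contexts evolve. The relevant dimension is that of a single round.

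Several questions remain. RELAY maintains weights on the whole class, and we do not know whether a regression oracle suffices. Our guarantees hold in expectation, use known bounds on $H$ and $d$, and require contexts that do not react to the learner. Finally, Theorem 4 is a worst-case statement over classes, so monotone congestion may allow a better joint dependence on $d$ and $\Delta$.

## A Proofs for the upper bounds

### A.1 Proof of Theorem 1

When analyzing one epoch, we condition on the entire context sequence and on the history before the epoch. Then $p$, $p_t$, $p^+$, $g_t$ and $\alpha_t$ are deterministic. The sequence $(\theta_t)$ is a Markov chain whose moves ignore states and rewards, so it has the same law under every $\mathbb P^\vartheta$.

Write $\mathbb E^*=\mathbb E^{\theta^*}$. With sums running over the rounds of the epoch, define
$$U=\sum_t\bar\alpha_t,\qquad U^*=\mathbb E^*\sum_te_t(\theta_t,\theta^*),$$
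$$R_\vartheta=\frac{\mathcal L(\vartheta)}{\mathcal L(\theta^*)},\qquad\delta_\vartheta=1-\mathbb E^*R_\vartheta^{1/4}\in[0,1],\qquad\delta=\sum_\vartheta p(\vartheta)\delta_\vartheta .$$

For later use, the only bound on the size of the promises that we invoke is $g_t\in[1-3\kappa,1]$. Note that $3\kappa\eta w\le1$ and $\kappa\le2H$. We state three lemmas and defer their proofs.

**Lemma 1 (Promises are nearly kept).**
$$\mathbb E\sum_{t=1}^T\big(g_t(\theta_t)-\tilde r_t\big)\le2H\,\mathbb E\sum_{t=2}^T\mathbb I[\theta_t\ne\theta_{t-1}]+\kappa\,\mathbb E\sum_{t=1}^Te_t(\theta_t,\theta^*).$$

**Lemma 2 (The schedule).** *In each epoch:*

*(a) $\theta_t\sim p_t$, and both $p_t$ and $p^+$ lie between $p/3$ and $3p$.*

*(b) The expected number of switches, counting the initial draw, is at most $2+U/\sigma$.*

*(c) Given everything up to round $t$, the expected sum of $\alpha_i(\theta_i)$ over the later rounds $i$ of the epoch is at most $2\sigma+U$.*

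**Lemma 3 (Errors produce information).** *In each epoch, $U+U^*\le c\,(\sigma+dL^2w\delta)$, where $c$ does not depend on $c_0$.*

Let $\bar g_t=\sum_\theta p_t(\theta)g_t(\theta)$. By Lemma 2(a), $\mathbb Eg_t(\theta_t)=\mathbb E\bar g_t$. Since $H/\sigma\le\kappa$ and $\kappa\sigma\le2H$, the three lemmas give
$$\mathbb E\sum_{t=1}^T(\bar g_t-\tilde r_t)\le\mathbb E\sum_{\text{epochs}}\big(4H+2\kappa U+\kappa U^*\big)\le c_1\,\mathbb E\sum_{\text{epochs}}\big(H+\kappa dL^2w\,\delta\big),\tag{3}$$
where $c_1$ does not depend on $c_0$.

Now follow the weight of $\theta^*$. The likelihood update is unchanged if $\mathcal L(\vartheta)$ is replaced by $R_\vartheta$, and $R_{\theta^*}=1$. The weight starts at $1/N$ or more and never exceeds one. Therefore
$$\eta\sum_{t=1}^Tg_t(\theta^*)\le\log N+\sum_{t=1}^T\log\sum_\theta p_t(\theta)e^{\eta g_t(\theta)}+\sum_{\text{epochs}}\log\sum_\vartheta p^+(\vartheta)R_\vartheta^{1/4}.$$

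By Hoeffding's lemma, the term for round $t$ is at most $\eta\bar g_t+(3\kappa\eta)^2/8\le\eta\bar g_t+\eta H/w$. By $\log y\le y-1$ and Lemma 2(a), the term for an epoch has conditional mean at most $-\sum_\vartheta p^+(\vartheta)\delta_\vartheta\le-\delta/3$. Hence
$$\mathbb E\sum_{t=1}^T\big(g_t(\theta^*)-\bar g_t\big)\le\frac{\log N}\eta+\frac{HT}w-\frac1{3\eta}\,\mathbb E\sum_{\text{epochs}}\delta.\tag{4}$$

Add (3) and (4), taking $c_0\ge3c_1$. The terms in $\delta$ have a nonpositive total, and there are at most $2T/w$ epochs. Thus
$$\mathfrak R_T\le c\big(\kappa dL^2w\log N+HT/w\big).$$

Let $B=L\sqrt{\kappa HdT\log N}$, so that the square root in (2) equals $HT/B$. If $HT/B<1$, then $\mathfrak R_T\le T\le B$. Otherwise $w\le2HT/B$, and so $\kappa dL^2w\log N\le2B$. Also $HT/w\le\max\{B,H\}\le2B$, because $H\le T$. ∎

#### A.1.1 Proof of Lemma 1

Define the relative value
$$b_t^\theta(s)=V_t^\theta(s)-\sum_{s'}\nu_t^\theta(s')V_t^\theta(s').$$
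It depends on the contexts only through $x_{1:t-1}$. Its absolute value and its span are at most $H$. Moreover $b_1^\theta(s_1)=0$ and $b_{T+1}^\theta=0$.

Take the Bellman equation of $\pi^\theta$ at $s$ and subtract its average under $\nu_t^\theta$. With $a=\pi_t^\theta(s)$, this gives
$$b_t^\theta(s)=\mathbb E\Big[r^\theta(x_t,s,a)-g_t(\theta)+\sum_{s'}P^\theta(s'|x_t,s,a)\,b_{t+1}^\theta(s')\ \Big|\ x_{1:t-1}\Big].\tag{5}$$

Given $x_{1:t-1}$, the pair $(\theta_t,s_t)$ is independent of $x_t$, so we may substitute it for $(\theta,s)$. Replacing $(r^\theta,P^\theta)$ by the true model changes the integrand by at most $\kappa e_t(\theta_t,\theta^*)$. It follows that
$$\mathbb E[g_t(\theta_t)-\tilde r_t]\le\mathbb E\big[b_{t+1}^{\theta_t}(s_{t+1})-b_t^{\theta_t}(s_t)+\kappa e_t(\theta_t,\theta^*)\big].$$
When we sum over $t$, the relative values telescope except at switches. Each switch leaves at most $2H$. ∎

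#### A.1.2 Proof of Lemma 2

(a) If $\theta_t\sim p_t$, then
$$\Pr(\theta'=\theta)=p_t(\theta)\Big(1-\frac{\alpha_t(\theta)+\bar\alpha_t}{2\sigma}\Big)+\frac{\bar\alpha_t}{2\sigma}p_t(\theta)+\frac{p_t(\theta)\alpha_t(\theta)}{2\sigma}=p_t(\theta).$$
The mass retained in step 4 is proportional to $p_{t+1}$, and the rest is redrawn from $p_{t+1}$. So $\theta_{t+1}\sim p_{t+1}$. Within an epoch, step 2 changes a weight by a total factor of at most $\exp(3\kappa\eta w)<3$.

(b) Step 3 redraws with probability $\bar\alpha_t/\sigma$. Step 4 redraws with probability at most $3\kappa\eta\le1/w$. Sum over the epoch and add the initial draw.

(c) In round $i$, a release has conditional probability $\alpha_i(\theta_i)/(2\sigma)$. Consider the sum of $\alpha_i(\theta_i)$ from round $t+1$ through the first subsequent release, or through the end of the epoch if there is none. Its expectation is $2\sigma$ times the probability of such a release, and so is at most $2\sigma$.

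After a release in round $i$, the hypothesis $\theta'$ has law $p_i$ independently of the past. By the calculation in (a), each later $\theta_j$ then has conditional law $p_j$. These later rounds contribute at most $U$. ∎

#### A.1.3 Two auxiliary inequalities

The first lemma collects standard consequences of Hellinger affinity; compare Foster et al. (2021a).

**Lemma 4.** *In each epoch and for each $\vartheta$:*

*(a) $\mathbb E^*\min\{1,\sum_te_t(\vartheta,\theta^*)^2\}\le18\delta_\vartheta$.*

*(b) If $Z\in[0,w]$ is a function of the epoch's hypotheses, states, actions and rewards, then*
$$\mathbb E^\vartheta Z\le2\mathbb E^*Z+8w\delta_\vartheta\qquad\text{and}\qquad\mathbb E^*Z\le2\mathbb E^\vartheta Z+8w\delta_\vartheta .$$

*Proof.* (a) Let $D=\sum_te_t(\vartheta,\theta^*)^2$. The affinity $\int\sqrt{qq'}$ of two unit-variance Gaussians with means $r,r'$ is $\exp(-(r-r')^2/8)$. For any two laws, the affinity is at most $\sqrt{1-\mathrm{TV}^2}\le\exp(-\mathrm{TV}^2/2)$. The laws of the outcome of round $t$ therefore have affinity at most $\exp(-e_t(\vartheta,\theta^*)^2/8)$.

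Successive conditioning gives $\mathbb E^*[R_\vartheta^{1/2}e^{D/8}]\le1$. By Cauchy–Schwarz,
$$1-2\delta_\vartheta\le\big(\mathbb E^*R_\vartheta^{1/4}\big)^2\le\mathbb E^*e^{-D/8}.$$
Now use $1-e^{-D/8}\ge\min\{1,D\}/9$.

(b) Let $q$ and $q^*$ be densities of $\mathbb P^\vartheta$ and $\mathbb P^*$. The factors that come from the schedule agree, so
$$\int\sqrt{qq^*}=\mathbb E^*R_\vartheta^{1/2}\ge\big(\mathbb E^*R_\vartheta^{1/4}\big)^2\ge1-2\delta_\vartheta .$$
Hence $\int(\sqrt q-\sqrt{q^*})^2\le4\delta_\vartheta$. Multiply $q\le2q^*+2(\sqrt q-\sqrt{q^*})^2$ by $Z$ and integrate. The other direction is symmetric. ∎

The next lemma compares the error of a hypothesis at its own state-action pair with the error of an independent hypothesis at that pair. The squared error is clipped at a level that the releases can control.

**Lemma 5 (Clipped decoupling).** *Fix a context $x$ and write $e(\theta,z)=e_x(\theta,\theta^*;z)$. Let $(\theta,z)$ have any joint law, and let $(\theta',z')$ be an independent copy. For $G\subseteq\Theta$, put*
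$$u(\theta)=\mathbb I[\theta\in G]\;\mathbb E[e(\theta,z)\mid\theta],\qquad J=\mathbb E\min\{e(\theta',z)^2,\,u(\theta)\}.$$
*Then $\mathbb Eu(\theta)\le2/T+4L\sqrt{dJ}$.*

*Proof.* For $\varepsilon,\beta\in\{2^{-1},\dots,2^{-L}\}$, consider the cell
$$\mathcal C=\{(\theta,z):\ \varepsilon<e(\theta,z)\le2\varepsilon,\ \ \beta<u(\theta)\le2\beta\}.$$
These $L^2$ cells are disjoint. Outside them, $e\le1/T$ or $u\le1/T$. That region contributes at most $2/T$ to $\mathbb Eu=\mathbb E[\mathbb I[\theta\in G]\,e(\theta,z)]$. Fix a cell of probability $\rho>0$, and let $J_{\mathcal C}$ be the part of $J$ that comes from $(\theta,z)\in\mathcal C$.

Draw $2d$ independent pairs $(\theta_i,z_i)$ conditioned on $\mathcal C$. The indices $i$ with $\sum_{j\ne i}e(\theta_i,z_j)^2<\varepsilon^2$ form a star, so there are at most $d$ of them. Every other index satisfies $\sum_{j\ne i}\min\{e(\theta_i,z_j),\varepsilon\}^2\ge\varepsilon^2$. Summing over $i$ and taking expectations, each of the $2d(2d-1)$ identically distributed terms has mean at least $\varepsilon^2/(4d)$. Thus
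$$\mathbb E\big[\mathbb I_{\mathcal C}(\theta,z)\,\mathbb I_{\mathcal C}(\theta',z')\min\{e(\theta',z),\varepsilon\}^2\big]\ge\frac{\rho^2\varepsilon^2}{4d}.\tag{6}$$

Let $\gamma=\min\{1,2\beta/\varepsilon\}$. For every $\theta'$, we have $\Pr((\theta',z')\in\mathcal C\mid\theta')\le\gamma$. Indeed, this probability is zero unless $u(\theta')\in(\beta,2\beta]$, and in that case Markov's inequality applies.

On $\mathcal C$ we also have $\gamma\varepsilon^2\le2\beta\varepsilon\le\beta<u(\theta)$, and therefore
$$\gamma\min\{e(\theta',z),\varepsilon\}^2\le\min\{e(\theta',z)^2,u(\theta)\}.$$
Integrating out $z'$ shows that the left side of (6) is at most $J_{\mathcal C}$. The cell thus contributes at most $2\varepsilon\rho\le4\sqrt{dJ_{\mathcal C}}$ to $\mathbb Eu$. Sum over the cells and apply Cauchy–Schwarz. ∎

#### A.1.4 Proof of Lemma 3

Let $\alpha_t^*(\theta)=\mathbb E^*[e_t(\theta,\theta^*)\mid\theta_t=\theta]$. For deterministic sets $F=(F_t)$ of hypotheses, define
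$$U(F)=\sum_t\sum_{\theta\in F_t}p_t(\theta)\alpha_t(\theta),\qquad U^*(F)=\sum_t\sum_{\theta\in F_t}p_t(\theta)\alpha_t^*(\theta).$$
Taking $F_t=\Theta$ recovers $U$ and $U^*$.

**Comparing forecast and actual errors.** Let
$$Z_\vartheta=\sum_t\mathbb I[\theta_t\in F_t]\,e_t(\theta_t,\vartheta)\in[0,w].$$
Then $U(F)=\sum_\vartheta p(\vartheta)\mathbb E^\vartheta Z_\vartheta$ and $U^*(F)=\mathbb E^*Z_{\theta^*}$. The triangle inequality and the bounds $e\le1/w+we^2$ and $e\le1$ give
$$|Z_\vartheta-Z_{\theta^*}|\le\sum_te_t(\vartheta,\theta^*)\le1+w\min\Big\{1,\sum_te_t(\vartheta,\theta^*)^2\Big\}.$$
By Lemma 4(a), the mean of the right side under $\mathbb P^*$ is at most $1+18w\delta_\vartheta$. Apply Lemma 4(b) to $Z_\vartheta$ and average over $\vartheta\sim p$. This yields
$$U(F)\le2U^*(F)+2+44w\delta,\qquad U^*(F)\le2U(F)+1+26w\delta.\tag{7}$$

**Hypotheses whose error is underestimated.** Take $F_t=\{\theta:\alpha_t(\theta)<\alpha_t^*(\theta)/4\}$. Then $U(F)\le U^*(F)/4$, so (7) implies
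$$U^*(F)\le2+52w\delta.\tag{8}$$

**The remaining hypotheses.** Let $G_t=\Theta\setminus F_t$. Apply Lemma 5 with the set $G_t$ to the law of $(\theta_t,(s_t,a_t))$ under $\mathbb P^*$. Here $u\le4\alpha_t$, and the independent hypothesis has law $p_t\le3p$. Define
$$X_\vartheta=\sum_t\min\{e_t(\vartheta,\theta^*)^2,\ 4\alpha_t(\theta_t)\}.$$
Summing over at most $w\le T$ rounds and using Cauchy–Schwarz, we obtain
$$U^*(G)\le2+4L\sqrt{3dw\sum_\vartheta p(\vartheta)\,\mathbb E^*X_\vartheta}.\tag{9}$$

Split the sum $X_\vartheta$ just after the first round in which its partial sum reaches one, if there is such a round. Each term is at most one, so the first part is at most $2\min\{1,X_\vartheta\}$.

The second part is empty unless $X_\vartheta\ge1$. That event has probability at most $\mathbb E^*\min\{1,X_\vartheta\}$. The splitting round is a stopping time, so Lemma 2(c) bounds the conditional mean of the second part by $4(2\sigma+U)$. Lemma 4(a) and $\sigma\ge1$ now give
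$$\mathbb E^*X_\vartheta\le(2+8\sigma+4U)\,\mathbb E^*\min\{1,X_\vartheta\}\le180\,(\sigma+U)\,\delta_\vartheta.\tag{10}$$

**Combining the bounds.** Put $y=\sigma+U$. From (8), (9) and (10),
$$U^*\le4+52w\delta+4L\sqrt{540\,dw\delta\,y}.$$
The first inequality in (7), applied to all hypotheses, turns this into
$$y\le11\sigma+148w\delta+8L\sqrt{540\,dw\delta\,y}.$$
The last term is at most $y/2+c\,dL^2w\delta$. Hence $y\le c(\sigma+dL^2w\delta)$. The second inequality in (7) gives the same bound for $U^*$. ∎

### A.2 Proof of Theorem 2

Discard the environments that violate the span bound. Pair each remaining environment $\theta$ with its optimal policy. By backward induction, this policy can be taken to depend only on $(x_{1:t},s_t)$. Compute $V^\theta$ and $b^\theta$ under the context law of $\theta$, whose conditional distributions we denote by $\mu_t^\theta$. Let $\theta^*$ be the true environment.

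Let $\hat\mu_t$ be the conditional law of $x_t$ under the uniform mixture of the remaining context laws. Put $\xi_t(\theta)=\mathrm{TV}(\mu_t^\theta,\hat\mu_t)$. The true law has KL divergence at most $\log N$ from the mixture. The chain rule, Pinsker's inequality and Cauchy–Schwarz therefore give
$$\mathbb E\sum_{t=1}^T\xi_t(\theta^*)\le\sqrt{T\log N}.$$

Run RELAY with $\kappa=1+H$ and the modified promises
$$\tilde g_t=g_t-2\kappa\xi_t\in[1-3\kappa,1].$$
These still depend only on the contexts. Lemmas 2–5 and inequality (4) therefore hold with $\tilde g$ in place of $g$.

Identity (5) now holds with $x_t\sim\mu_t^\theta$, and its integrand lies in $[-\kappa,\kappa]$. Passing to the true conditional law changes its expectation by at most $2\kappa(\xi_t(\theta)+\xi_t(\theta^*))$. So Lemma 1 holds for $\tilde g$, with the extra term $2\kappa\,\mathbb E\sum_t\xi_t(\theta^*)$. The expected total promise of $\theta^*$ falls by the same amount. The bound of Theorem 1 thus increases by at most $4\kappa\sqrt{T\log N}$. ∎

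### A.3 Star numbers and linear rewards

**Proof of Proposition 1.** The pairs $z_i$ in a star are distinct, so a star has size $k\le SA$.

For the second claim, let $D_i(z)=(r^{\theta_i}-r^*,P^{\theta_i}-P^*)(x,z)$. The discrepancy is a norm of this vector. Choose a linear functional $\lambda_i$ of dual norm one with $\lambda_i(D_i(z_i))=\|D_i(z_i)\|$, and set
$$Y_{ij}=\lambda_i(D_i(z_j))/\|D_i(z_i)\|.$$
The matrix $Y$ has rank at most $m$, unit diagonal, and rows of squared length less than two. Hence $k^2=(\operatorname{tr}Y)^2\le m\|Y\|_F^2\le2mk$. ∎

**Linear rewards.** Replace each observation $\tilde r$ by $(1+\tilde r)/2$ plus independent $\mathcal N(0,3/4)$ noise. This gives means in $[0,1]$ and unit variance, and halves the regret. Let $\omega$ range over a $T^{-2}$-net of the unit ball, so that $\log N=O(n\log T)$. Proposition 1 allows $d=2\min\{n,K\}$.

Moving the true parameter to its nearest net point changes the total mean reward of any action sequence by at most $1/T$. The two laws of the interaction have KL divergence at most $T^{-3}$, and hence total variation at most $T^{-3/2}$. The expected regret against the optimal policy therefore changes by $O(1)$. Theorem 3 applies at the net point and gives the stated bound.

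## B Proofs for the lower bounds

### B.1 A search problem

Let $M=\lfloor\log N/\log(2T)\rfloor\ge1$. Divide the horizon into $M$ stages of length $T'=\lfloor T/M\rfloor$. Each construction below has a parameter $Q$, and the hypothesis on $T$ ensures $T'\ge16Q$. A stage contains
$$k=\big\lfloor\tfrac14\sqrt{T'/Q}\big\rfloor\ge1$$
consecutive *bursts*. All leftover rounds pay $1/2$.

Each stage has its own hidden index in $\{0,1,\dots,n\}$, where $n\le kQ\le T$. The class therefore has at most $(2T)^M\le N$ members. The *excess* of a stage is its total mean reward minus $T'/2$. Each construction specifies what it means to *probe* an index $i\ge1$, and has the following properties.

1. The observations under indices $0$ and $i$ have the same law until $i$ is probed.
2. Under index $0$, the excess is at most $-C$ times the number of distinct indices probed, where $Cn=kQ/2$. Excess zero is attainable.
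3. Under index $i\ge1$, the excess is at most $\Gamma$, and at most zero if $i$ is not probed. A policy that knows $i$ attains $\Gamma$, and $\Gamma\ge T'/(12k)$.

Choose the hidden indices independently. Each is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,n\}$. Condition on the history before a stage, and let $\rho_i$ be the probability of probing $i$ under index $0$. By property 1, this is also the probability of probing $i$ under index $i$. The expected regret in the stage is at least
$$\frac C2\sum_i\rho_i+\frac\Gamma{2n}\sum_i(1-\rho_i)\ \ge\ \frac12\min\{Cn,\Gamma\}\ \ge\ \frac{\sqrt{QT'}}{32}.$$
Summing over the stages gives $\Omega(\sqrt{QT\log N/\log T})$. It remains to give the two constructions.

### B.2 Proof of Theorem 4(a)

Use arms $0,\dots,d$, set $Q=d\Delta$, and give each burst $\ell=\lfloor T'/k\rfloor$ rounds. Arm $0$ pays $1/2$ and all other arms pay zero, with one exception. A nonzero index names a burst and an arm $a\ge1$, so $n=kd$. During the last $\ell-\Delta$ rounds of that burst, arm $a$ pays one whenever it was played in all of the preceding $\Delta$ rounds. Such a play is a probe.

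The first probe of an index follows $\Delta$ unrewarded plays of its arm inside its burst. Different indices use different rounds. The three properties therefore hold with $C=\Delta/2$ and $\Gamma=(\ell-2\Delta)/2$. Since $T'/k\ge4\sqrt{QT'}\ge16\Delta$, we have $\Gamma\ge T'/(4k)$.

At any context, the models differ on at most $d$ history-action pairs. The star number is therefore at most $d$. ∎

### B.3 Proof of Theorem 4(b)

Let $S'=2^j$ be the largest power of two not exceeding $S-2$, and let $v=\lfloor H/3\rfloor\ge\max\{1,j\}$. The states are hubs $0,\dots,S'-1$, a good state and a bad state. Any further states are copies of the bad state. Set $Q=S'(A-1)v^2$, which is of order $SAH^2$.

A burst consists of $\ell=\lfloor T'/(3vk)\rfloor\ge1$ periods of $3v$ rounds. The start state is hub $0$. Every state moves to hub $0$ at the end of each period and in each leftover round.

In the first $j$ rounds of a period, action $a\in\{0,\dots,A-1\}$ moves hub $s$ to hub $(2s+a)\bmod S'$, so any hub can be reached. In the middle $v$ rounds, a nonzero action at a hub is a *gamble* and leads to the bad state. In all other cases the state stays fixed. Rewards equal $1/2$, except that in the last $v$ rounds the good state pays one and the bad state pays zero. Every value function thus has span at most $v\le H$.

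A nonzero index names a burst, a hub, one of the $v$ middle positions, and a nonzero action. Hence $n=kS'v(A-1)$. Throughout that burst, the named gamble leads to the good state, and taking it is a probe.

A period contains at most one gamble. The three properties therefore hold with $C=v/2$ and $\Gamma=\ell v/2\ge T'/(12k)$. ∎
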